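# The Price of Modularity in Linear Passive Interconnection of Dissipative Networks with Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative subsystems at $N$ stations are to be coupled by a linear time-invariant controller that is passive in scattering variables and respects known, constant, symmetric delays. The controller is called modular if it is wired together from passive blocks, each involving at most two stations. It is shown that all strictly passive controllers have modular realizations, with possibly infinite-dimensional blocks, if and only if the delays are the path lengths of a tree on the stations. For arbitrary delays, controllers are compared by the apparent storage (parasitic inertia and compliance) with which they reproduce a prescribed lossless coupling at low frequency. The values attainable by modular controllers are characterized by a linear matrix inequality, and are attained by static scattering junctions joined by delay lines. In this criterion, such networks are optimal among all controllers of the above class on trees, and within a factor $O(\log N)$ of optimal for any delays. Examples with ports of growing dimension show that a factor of order $\log N/\log\log N$ cannot be avoided.

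## I. Introduction

Dissipativity allows the stability of a large system to be deduced from separate certificates for its parts [2], [3]. Scattering transformations carry this principle across communication delays. They were introduced for this purpose in teleoperation [4], [5], and later extended to general quadratic supply rates [6]. Polushin [1] joins two dissipative networks, of possibly different dimensions, through a dynamic scattering controller. The result satisfies the same assumptions as its parts, so large networks can be assembled pair by pair. Optimization of performance is mentioned in [1] as a possible use of the remaining design freedom.

This raises the question of what is lost by designing pair by pair. The question has content once the subsystems are at a distance from each other. A general controller may broadcast, amplify and predict signals, provided that it is passive as a whole. In a modular design, every block must balance its own energy. Delayed scattering links are known to add inertia and compliance [5], and the conflict between passivity and transparency is classical [7]. One would like to know how much of this cost is forced by the delays and how much is due to the architecture.

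The question is studied here for linear time-invariant (LTI) passive controllers and known, constant, symmetric delays. The subsystems may be nonlinear. There are three main results.

1. If the delays form a tree on the stations, every strictly passive controller is exactly an interconnection of one- and two-station passive blocks. For every other pattern of delays this fails, even approximately (Theorem 1).
2. For any delays, the apparent storage attainable by modular controllers is described by a linear matrix inequality. Dynamic blocks give no improvement in this criterion over static junctions and pure delay lines (Theorem 2).
3. The worst-case factor in apparent storage lost by modularity is $O(\log N)$ (Theorem 3). If port dimensions are unrestricted, it is $\Omega(\log N/\log\log N)$ (Theorem 4).

The closest earlier result known to us is that of Jokić and Nakić [8]. They show that an additive Lyapunov function of an acyclic LTI network comes from neutral supply rates on its links. There the division into subsystems is given, whereas here only an input-output map and its delays are given. Converse passivity theorems [9] explain when passivity is necessary, but not how a passive controller can be distributed. The recent works [10], [11] study the conservatism of compositional certificates for a given system.

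Several ideas are borrowed. The factorization in Theorem 1 is a form of layer peeling [13], applied leaf by leaf as in inverse problems on trees [14]. The inequality in Theorem 2 is a matrix transport problem related to that of [15], and its realization uses an isometry argument from boundary interpolation [16]. Theorem 3 draws on random partitions of metric spaces [17]–[19]. Theorem 4 uses anticommuting matrices, which are standard extremal examples in matrix convexity [20].

Sections II and III give the background and the problem. Section IV treats exact modular realization, Section V the design of scattering networks, and Section VI general delays. An example and conclusions follow in Sections VII and VIII. Two lemmas are proved in the Appendix.

## II. Dissipative Systems and Scattering Variables

Let $\Sigma_i$, $i=1,\dots,N$, have input $\eta_i\in\mathbb R^{m_i}$ and output $y_i\in\mathbb R^{p_i}$. Suppose that it is dissipative with a quadratic supply rate $s_i$ whose matrix $W_i$ is nonsingular and satisfies the liveness and realizability conditions of [1]. In particular, $W_i$ has $p_i$ negative eigenvalues. Write $W_i=G_i\Lambda_iG_i^\top$, with $G_i$ orthogonal and the eigenvalues in decreasing order. The scattering transformation

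$$
\begin{bmatrix}\eta_i\\ y_i\end{bmatrix}=G_i|\Lambda_i|^{-1/2}\begin{bmatrix}u_i\\ v_i\end{bmatrix}
\qquad\text{gives}\qquad s_i=|u_i|^2-|v_i|^2 . \tag{1}
$$

An interconnection controller is a real LTI system $u=Kv$ with transfer matrix in $H^\infty$ of the open right half-plane $\mathbb C_+$. It is *passive* if $\|K\|_\infty\le1$, *strictly passive* if $\|K\|_\infty<1$, and *lossless* if it is unitary almost everywhere on the imaginary axis.

With a strictly passive controller initially at rest, the sum of the dissipation inequalities bounds $(1-\|K\|_\infty^2)\int|v|^2dt$ by the initial storage of the subsystems. The dynamic block of [1] is strictly passive after the normalization (1). The subsystems play no further role, and from now on $m_i$ or $p_i$ may be zero.

The Smirnov class $\mathcal N^+$ consists of quotients of $H^\infty$ matrices by scalar outer functions. It is closed under sums and products and contains the inverses of square outer matrices. A function in $\mathcal N^+$ that is bounded on the axis lies in $H^\infty$, with the same bound [12, Ch. 3]. We use the following form of the solution of the matrix Nehari problem, in which complex coefficients are allowed.

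**Proposition 1** (Adamjan, Arov and Krein; see [12, Ch. 7]). *Let $f$ be a measurable contractive matrix function on the imaginary axis with*

$$
\int_{\mathbb R}\frac{\log\det\big(I-f(\mathrm i\omega)^*f(\mathrm i\omega)\big)}{1+\omega^2}\,d\omega>-\infty . \tag{2}
$$

*There is an almost everywhere unitary matrix function $\begin{bmatrix}f_0&\psi_1\\ \psi_2&\chi\end{bmatrix}$, with $\psi_1,\psi_2,\chi\in H^\infty$ and $\psi_1,\psi_2$ square and outer, such that the contractive functions in $f+H^\infty$ are exactly*

$$
f_0+\psi_1\varepsilon(I-\chi\varepsilon)^{-1}\psi_2,\qquad \varepsilon\in H^\infty,\quad\|\varepsilon\|_\infty\le1 .
$$

This is the completely indeterminate case of that problem. Indeed, (2) provides a scalar outer function $h$ with $|h|=1-\|f\|$ on the axis, and $f+hE$ is a solution for every constant contraction $E$. Since $\chi^*\chi=I-\psi_1^*\psi_1$, we have $\|\chi\|<1$ almost everywhere on the axis, and hence at every point of $\mathbb C_+$.

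## III. Problem Statement and Assumptions

The signals $u_i,v_i$ are located at station $i$. Let $d_{ij}$ be the least time in which a message can travel between stations $i$ and $j$.

**Assumption 1.** The delays are known and constant, and $d$ is a metric on $\{1,\dots,N\}$. $\square$

The delays *form a tree* if $d$ is the path metric of a weighted tree whose vertices are exactly the stations.

**Definition 1.** A controller $K$ is *admissible* if it is passive and $e^{sd_{ij}}K_{ij}\in H^\infty$ for all $i,j$, where $K_{ij}$ is the block from $v_j$ to $u_i$. $\square$

The delay condition is necessary for any implementation. It is also sufficient, since each station can broadcast $v_j$ and compute its own block row of $K$.

**Definition 2.** A *module* is an admissible controller whose terminals lie at one or two stations. A controller is *modular* if it is obtained from finitely many modules by connecting output terminals to input terminals, one to one and within the same station. The unconnected terminals at station $i$ form $v_i$ and $u_i$. The internal equations must be uniquely solvable at each $s\in\mathbb C_+$. $\square$

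This is our formalization of pairwise design in the presence of delays. The number of modules, their dynamics and the dimensions of their internal signals are unrestricted. The simplest modular controllers are the *scattering networks*

$$
\begin{bmatrix}u_i(t)\\ (a_{ij}(t))_{j\ne i}\end{bmatrix}
=M_i\begin{bmatrix}v_i(t)\\ (a_{ji}(t-d_{ij}))_{j\ne i}\end{bmatrix},\qquad\|M_i\|\le1, \tag{3}
$$

where the $M_i$ are constant matrices and $a_{ij}$ is the wave sent from $i$ to $j$.

To compare controllers, we prescribe the coupling that they must provide in steady state. A *task* is a pair of real matrices $(V,U)$ with $V^\top V=U^\top U$. It describes the lossless steady states $v=V\xi$, $u=U\xi$, $\xi\in\mathbb R^n$. The power entering the controller at station $i$ is $\xi^\top P_i\xi$, where

$$
P_i:=V_i^\top V_i-U_i^\top U_i,\qquad\sum_iP_i=0 .
$$

**Definition 3.** A controller *performs the task with apparent storage* $Q=Q^\top$ if, as $\sigma\downarrow0$,

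$$
K(\sigma)V\to U,\qquad V^\top\big(I-K(\sigma)^\top K(\sigma)\big)V\preceq2\sigma Q+o(\sigma)I .\qquad\square \tag{4}
$$

When all signals grow like $e^{\sigma t}$, a lossless system holding energy $\mathcal E$ absorbs power $2\sigma\mathcal E$. Thus $\xi^\top Q\xi$ bounds the energy that the controller appears to hold. If $K$ is differentiable at zero, the least $Q$ is the symmetric part of $-U^\top K'(0)V$, which is the delay matrix of Wigner and Smith [21] restricted to the task. For mechanical ports it is the energy of the parasitic inertia and compliance.

**Problem.** Determine for which delays all strictly passive admissible controllers are modular. For general delays, compare the apparent storage attainable by modular controllers with that attainable by all admissible controllers. $\square$

## IV. Modular Realization of Interconnection Controllers

Modularity imposes a separate power balance at each station.

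**Lemma 1.** *Modular controllers are admissible. Suppose that $K$ is modular, or a pointwise limit of modular controllers on the positive real axis. Then for each $\sigma>0$ there are matrices $F_{ij}\succeq0$ such that, for all $i$, all $v$ and $u=K(\sigma)v$,*

$$
|v_i|^2-|u_i|^2\ \ge\ \sum_{j\ne i}v^\top\big(F_{ij}-e^{-2\sigma d_{ij}}F_{ji}\big)v . \tag{5}
$$

The proof is in the Appendix. Summing (5) over $i$ gives

$$
\sum_{i\ne j}\big(1-e^{-2\sigma d_{ij}}\big)F_{ij}\preceq I-K(\sigma)^\top K(\sigma). \tag{6}
$$

**Theorem 1.** *Let Assumption 1 hold.*

*i) If the delays form a tree, every strictly passive admissible controller is modular. One lossless two-station module per edge suffices, together with one-station modules.*

*ii) Suppose that the delays do not form a tree and that $m_i,p_i\ge1$ for all $i$. Then some strictly passive admissible controller is not a pointwise limit of modular controllers.*

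**Proof of i).** We use induction on $N$ for the larger class of admissible controllers that satisfy (2), allowing complex coefficients for the moment. For $N=1$ the controller is itself a module.

Let station 1 be a leaf with neighbor 2, and put $\theta=e^{-sd_{12}}$. Partition $v=(v_1,v')$, $u=(u_1,u')$ and

$$
K=\begin{bmatrix}R&B\\ C&D\end{bmatrix}.
$$

On the axis $1-\|R\|^2\ge\det(I-K^*K)$, so $f=\theta^{-2}R$ satisfies (2). Apply Proposition 1, and let $\varepsilon$ be the parameter that produces $f$ itself. If $R$ is an empty matrix, take $\psi_1,\psi_2$ to be identities. Define

$$
\begin{bmatrix}u_1\\ x\end{bmatrix}=L\begin{bmatrix}v_1\\ z\end{bmatrix},\qquad
L:=\begin{bmatrix}\theta^2f_0&\theta\psi_1\\ \theta\psi_2&\chi\end{bmatrix}.
$$

We have $\theta^2f_0=R+\theta^2(f_0-f)\in H^\infty$, and $L$ is unitary on the axis. Placing $x,z$ at station 2 therefore makes $L$ a lossless module on the edge $\{1,2\}$.

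Put $\tilde B=\theta^{-1}\psi_1^{-1}B$ and $\tilde C=\theta^{-1}C\psi_2^{-1}$. Define a controller on stations $2,\dots,N$ by

$$
\begin{bmatrix}z\\ u'\end{bmatrix}=\hat K\begin{bmatrix}x\\ v'\end{bmatrix},\qquad
\hat K:=\begin{bmatrix}\varepsilon&(I-\varepsilon\chi)\tilde B\\ \tilde C(I-\chi\varepsilon)&D-\tilde C\chi(I-\varepsilon\chi)\tilde B\end{bmatrix}.
$$

Since $\|\chi\varepsilon\|<1$ pointwise, the loop formed by $L$ and $\hat K$ has the unique solution

$$
x=(I-\chi\varepsilon)^{-1}\theta\psi_2v_1+\chi\tilde Bv',\qquad
z=\varepsilon(I-\chi\varepsilon)^{-1}\theta\psi_2v_1+\tilde Bv' .
$$

Substitution gives $u_1=Rv_1+Bv'$ and $u'=Cv_1+Dv'$. The interconnection thus realizes $K$. It remains to check that $\hat K$ satisfies the induction hypothesis.

On the axis, unitarity of $L$ gives $|v_1|^2-|u_1|^2=|x|^2-|z|^2$. Hence

$$
I-K^*K=\Gamma^*(I-\hat K^*\hat K)\Gamma ,
$$

where $\Gamma$ maps $(v_1,v')$ to $(x,v')$. Its determinant $\det(\theta\psi_2)/\det(I-\chi\varepsilon)$ is a quotient of nonzero $H^\infty$ functions. So $\Gamma$ is invertible almost everywhere, and $\log|\det\Gamma|$ is integrable against $d\omega/(1+\omega^2)$. It follows that $\hat K$ is contractive on the axis and satisfies (2).

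Because station 1 is a leaf, $d_{1j}=d_{12}+d_{2j}$ for all $j\ge2$. The block columns of $\tilde B$ and block rows of $\tilde C$ therefore satisfy

$$
e^{sd_{2j}}\tilde B_j\in\mathcal N^+,\qquad e^{sd_{i2}}\tilde C_i\in\mathcal N^+ .
$$

Together with $d_{i2}+d_{2j}\ge d_{ij}$, this gives $e^{sd_{ij}}\hat K_{ij}\in\mathcal N^+$ for all $i,j\ge2$. These functions are bounded on the axis, so they lie in $H^\infty$. Thus $\hat K$ is admissible and the induction is complete.

Finally, regard each complex signal as a pair of real signals. This preserves passivity, losslessness, delays and unique solvability. Setting the imaginary parts of the external inputs to zero and discarding those of the outputs are one-station operations. The result is a real realization of $K$.

**Proof of ii).** Call a pair of distinct stations $\{i,j\}$ *essential* if $d_{ij}<d_{ik}+d_{kj}$ for every third station $k$. Repeated splitting of inessential pairs shows that $d$ is the path metric of the graph of essential pairs. This graph is not a tree, so it contains a cycle, say on stations $1,\dots,r$. We use one scalar input and one scalar output at each of these stations, and write $i\sim j$ for the $2r$ ordered pairs of neighbors on the cycle.

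We first show that every controller satisfying (5) obeys

$$
\limsup_{\sigma\to\infty}\ \sum_{i\sim j}e^{\sigma d_{ij}}|K_{ij}(\sigma)|\le r . \tag{7}
$$

Fix $\sigma$ and put $a_{ij}=F_{ij}^{1/2}v$. By (5), there is a contraction $M_i$ that maps $\big(v_i,(e^{-\sigma d_{ij}}a_{ji})_j\big)$ to $\big(u_i,(a_{ij})_j\big)$ for every $v$. Thus $K(\sigma)$ is the value at $\sigma$ of a network (3), which may depend on $\sigma$.

The Neumann series of this network expresses $K_{ij}(\sigma)$ as a sum over walks from $j$ to $i$. A walk with total delay $\ell$ contributes at most $e^{-\sigma\ell}$, and these bounds are summable for large $\sigma$. For an essential pair, all walks except the direct one have $\ell>d_{ij}$. By dominated convergence,

$$
e^{\sigma d_{ij}}K_{ij}(\sigma)=\langle b_{ij},c_{ji}\rangle+o(1).
$$

Here $b_{ij}$ is the part of the output row of $M_i$ that acts on the wave from $j$, and $c_{ji}$ is the part of the input column of $M_j$ that feeds the wave to $i$. Since $\sum_j|b_{ij}|^2\le1$ and $\sum_i|c_{ji}|^2\le1$, the Cauchy–Schwarz inequality proves (7).

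To violate (7), choose an $r\times r$ matrix $H$ with $H_{ij}=\pm1$ for $i\sim j$, zeros elsewhere, and $\|H\|<2$. For even $r$, reverse the sign of one edge in the adjacency matrix of the cycle, which gives the eigenvalues $2\cos((2l+1)\pi/r)$. For odd $r$, take the cyclic shift minus its transpose, which gives the eigenvalues $2\mathrm i\sin(2\pi l/r)$.

Let $A(s)=[H_{ij}e^{-sd_{ij}}]$. The function $\log\|A(\mathrm i\omega)\|$ is even and almost periodic, takes values in $[0,\log2]$, and is less than $\log 2$ at $\omega=0$. Its mean value $\nu$ is therefore less than $\log2$. Let $h$ be the outer function, positive on the real axis, with $|h(\mathrm i\omega)|=1/\|A(\mathrm i\omega)\|$. Poisson integrals of an almost periodic function tend to its mean, so $h(\sigma)\to e^{-\nu}>1/2$ as $\sigma\to\infty$.

Choose $\rho<1$ with $\rho e^{-\nu}>1/2$, and extend $K=\rho hA$ by zeros. This controller is admissible and strictly passive, but the sum in (7) tends to $2r\rho e^{-\nu}>r$. Lemma 1 completes the proof. $\bullet$

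**Remark 1.** Part i) reproduces the whole transfer matrix. On a tree, modularity therefore costs nothing in any input-output criterion optimized over strictly passive admissible controllers. The modules are in general infinite-dimensional, and no $L_2$ bound is claimed for the signals between them. $\square$

## V. Design of Scattering Networks

Consider the following conditions on symmetric $n\times n$ matrices $E_{ij}$, $i\ne j$:

$$
E_{ij}\succeq0,\qquad\sum_{j\ne i}(E_{ij}-E_{ji})=P_i,\qquad\sum_{i\ne j}d_{ij}E_{ij}\preceq Q . \tag{8}
$$

The form $\xi^\top E_{ij}\xi$ is the power sent from $i$ to $j$, and the last sum is the energy in transit. A solution of (8) is turned into a controller as follows.

**Procedure 1.**

1. Put $a^0_{ij}=E_{ij}^{1/2}\xi$.
2. Define $M_i$ on the vectors $\big(V_i\xi,(a^0_{ji})_j\big)$, $\xi\in\mathbb R^n$, by sending them to $\big(U_i\xi,(a^0_{ij})_j\big)$. By (8), this is a well-defined linear isometry.
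3. Extend $M_i$ by zero on the orthogonal complement, and form the network (3).

**Theorem 2.** *Under Assumption 1, the following are equivalent for any task and any $Q$.*

*a) A modular controller, or a pointwise limit of modular controllers, performs the task with apparent storage $Q$.*

*b) Conditions (8) are feasible.*

*c) A scattering network performs the task with apparent storage $Q$.*

**Proof.** Clearly c) implies a).

Assume a), and put $E_{ij}(\sigma)=V^\top F_{ij}V$, with $F_{ij}$ from Lemma 1. By (4) and (6),

$$
\sum_{i\ne j}\frac{1-e^{-2\sigma d_{ij}}}{2\sigma}\,E_{ij}(\sigma)\preceq Q+o(1)I .
$$

These matrices are therefore bounded as $\sigma\downarrow0$. A subsequence converges to matrices $E_{ij}\succeq0$ with $\sum d_{ij}E_{ij}\preceq Q$. In the limit, (5) gives $P_i\succeq\sum_j(E_{ij}-E_{ji})$. Both sides sum to zero over $i$, so equality holds. This proves b).

Assume b), and apply Procedure 1. Fix $\xi$ and $\sigma>0$, and put $v=V\xi$, $u^0=U\xi$ and $\Theta=\operatorname{diag}(e^{-\sigma d_{ij}}I)$. Collect the $M_i$ into one contraction $M$, indexing each arriving wave by the link on which it was sent. Then

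$$
M(v,a^0)=(u^0,a^0),\qquad M(v,\Theta a)=(u,a),
$$

where $u=K(\sigma)v$. The first equation preserves the norm, so $M^\top M$ fixes $(v,a^0)$. Taking the inner product of the two equations gives

$$
\langle u^0,u\rangle+\langle a^0,a\rangle=|v|^2+\langle a^0,\Theta a\rangle .
$$

Let $\delta=|v|^2-|u|^2$. Since $M$ is a contraction, $\delta\ge\langle a,(I-\Theta^2)a\rangle$. Using $|u^0|=|v|$ and the Cauchy–Schwarz inequality,

$$
\delta+|u-u^0|^2=2\langle a^0,(I-\Theta)a\rangle\le2\sqrt{\tau\delta},
$$

where

$$
\tau:=\langle a^0,(I-\Theta)(I+\Theta)^{-1}a^0\rangle=\sum_{i\ne j}\tanh\!\Big(\frac{\sigma d_{ij}}2\Big)|a^0_{ij}|^2\le\frac\sigma2\,\xi^\top Q\xi .
$$

Hence $\delta\le4\tau\le2\sigma\,\xi^\top Q\xi$ and $|u-u^0|^2\le\tau\to0$. This is (4). $\bullet$

Lower bounds follow by duality. If $Z\succeq0$ and symmetric matrices $\Phi_i$ satisfy $\Phi_i-\Phi_j\preceq d_{ij}Z$ for all $i,j$, then (8) implies

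$$
\operatorname{tr}(ZQ)\ \ge\ \sum_{i\ne j}\operatorname{tr}\big((\Phi_i-\Phi_j)E_{ij}\big)=\sum_i\operatorname{tr}(\Phi_iP_i). \tag{9}
$$

Theorems 1 and 2 together also constrain controllers that are not modular.

**Corollary 1.** *Map the stations to vertices of a finite weighted tree $\mathcal T$ without increasing distances. Assign to each vertex the sum of the $P_i$ mapped to it. If an admissible controller performs the task with apparent storage $Q$, then (8) is feasible on $\mathcal T$. If the map preserves distances, the converse also holds.*

*In particular, if the delays form a tree, scattering networks attain every apparent storage that an admissible controller attains.*

**Proof.** Move the terminals of each station to its image. The controller $K$ remains admissible. By Theorem 1 i), $\rho K$ is modular on $\mathcal T$ for every $\rho\in(0,1)$, so Theorem 2 applies to $K$. Conversely, when distances are preserved, the transfer matrix of a scattering network on $\mathcal T$ is admissible for the original stations. $\bullet$

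## VI. The Price of Modularity for General Delays

### A. Upper bound

The plan is to apply Corollary 1 to many random stars and to assemble the resulting bounds into one solution of (8). For a real function $f$ on the stations, write $P(f)=\sum_if(i)P_i$.

**Lemma 2.** *Suppose that an admissible controller performs the task with apparent storage $Q$. Let $f_\alpha\ge0$ be finitely many $\ell$-Lipschitz functions on the stations with disjoint supports. Then there are symmetric matrices $R_\alpha$ with*

$$
R_\alpha\succeq\pm P(f_\alpha),\qquad\sum_\alpha R_\alpha\preceq2\ell Q . \tag{10}
$$

**Proof.** Take a star with one ray for each $\alpha$. If $f_\alpha(i)>0$, place station $i$ on ray $\alpha$ at distance $f_\alpha(i)/(2\ell)$ from the center. Place all other stations at the center. This does not increase distances. For stations on different rays, the reason is that $f_\alpha(j)=0$ implies $f_\alpha(i)\le\ell d_{ij}$.

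Corollary 1 gives a solution $E_{kl}$ of (8) on the tree formed by the image points and the center. Let $\phi_\alpha$ be the distance from the center on ray $\alpha$, and zero elsewhere. Then

$$
P(f_\alpha)=2\ell\sum_{k\ne l}\big(\phi_\alpha(k)-\phi_\alpha(l)\big)E_{kl}.
$$

Put $R_\alpha=2\ell\sum_{k\ne l}|\phi_\alpha(k)-\phi_\alpha(l)|E_{kl}$. Since $\sum_\alpha|\phi_\alpha(k)-\phi_\alpha(l)|$ is the distance in the star, (10) follows. $\bullet$

The next lemma, proved in the Appendix, makes functions at many different scales disjoint at once.

**Lemma 3.** *Let $w_\alpha>0$ be finitely many functions on a finite metric space. Suppose that $\log w_\alpha$ is $\lambda_\alpha$-Lipschitz, with $\lambda_\alpha>0$, and that $\sum_\alpha\lambda_\alpha w_\alpha\le b$ everywhere. Then there are bounded random functions $f_\alpha\ge0$ that are $70b$-Lipschitz, have disjoint supports, and satisfy $\mathbb Ef_\alpha=w_\alpha$.*

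**Theorem 3.** *Let Assumption 1 hold, with $N\ge2$. If an admissible controller performs a task with apparent storage $Q$, then a scattering network performs it with apparent storage $(C\log N)Q$. One can take $C=3360$, whatever the delays, the task and the port dimensions.*

**Proof.** For $\beta>0$ and stations $x,a$, define

$$
\mathcal Z_\beta(x)=\sum_ae^{-\beta d_{xa}},\qquad
\pi_x^\beta(a)=\frac{e^{-\beta d_{xa}}}{\mathcal Z_\beta(x)},\qquad
\bar d_\beta(x)=\sum_a\pi^\beta_x(a)\,d_{xa}.
$$

The function $x\mapsto\log\pi_x^\beta(a)$ is $2\beta$-Lipschitz. Moreover, $\bar d_\beta=-\partial_\beta\log\mathcal Z_\beta$ is nonincreasing in $\beta$, and $\mathcal Z_\beta$ decreases from $N$ to $1$. Therefore

$$
\sum_{l\in\mathbb Z}2^l\,\bar d_{2^l}(x)\le2\int_0^\infty\bar d_\beta(x)\,d\beta=2\log N . \tag{11}
$$

Fix a positive integer $l_0$. For $\alpha=(l,a,c)$, with $|l|\le l_0$ and distinct stations $a,c$, put $\beta=2^l$ and

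$$
w_\alpha(x)=d_{ac}\,\pi_x^{2\beta}(a)\,\pi_x^{\beta}(c),\qquad\lambda_\alpha=6\beta .
$$

Then $\log w_\alpha$ is $\lambda_\alpha$-Lipschitz. The triangle inequality gives $\sum_{a\ne c}w_\alpha\le\bar d_{2\beta}+\bar d_\beta\le2\bar d_\beta$ for each $l$. By (11), $\sum_\alpha\lambda_\alpha w_\alpha\le24\log N$.

Lemma 3 now expresses $(w_\alpha)$ as the mean of families to which Lemma 2 applies with $\ell=1680\log N$. The set of all families of functions for which (10) is solvable is convex. It is also closed, because $0\preceq R_\alpha\preceq2\ell Q$. It therefore contains $(w_\alpha)$, so there are matrices with

$$
R_\alpha\succeq\pm P(w_\alpha),\qquad\sum_\alpha R_\alpha\preceq(C\log N)Q .
$$

Start from $E_{ij}=0$. For each $\alpha=(l,a,c)$, add

$$
\frac{R_\alpha+P(w_\alpha)}{2d_{ac}}\ \text{ to }E_{ac},\qquad
\frac{R_\alpha-P(w_\alpha)}{2d_{ac}}\ \text{ to }E_{ca}.
$$

The resulting matrices are positive semidefinite, and $\sum d_{ij}E_{ij}=\sum_\alpha R_\alpha$. Level $l$ contributes $\sum_x\big(\pi_x^{2\beta}(i)-\pi_x^\beta(i)\big)P_x$ to the net flow out of station $i$. These contributions telescope:

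$$
\sum_{j\ne i}(E_{ij}-E_{ji})=\sum_x\Big(\pi_x^{2^{l_0+1}}(i)-\pi_x^{2^{-l_0}}(i)\Big)P_x .
$$

As $l_0\to\infty$, the right side tends to $P_i-\frac1N\sum_xP_x=P_i$. The $E_{ij}$ remain bounded, so a subsequence converges to a solution of (8) with $(C\log N)Q$ in place of $Q$. Theorem 2 completes the proof. $\bullet$

### B. Lower bound

An admissible controller can simulate a wave field that propagates in all directions at once. In high dimension, a network of lines needs much more energy to carry the same power flows.

**Theorem 4.** *For every integer $k\ge4$ there are $N=(6k)^k$ stations in $\mathbb R^k$, with Euclidean distances as delays and $m_i,p_i\le2^k$, and a task with the following properties. An admissible controller performs it with apparent storage $Q=2I$. If a modular controller performs it with apparent storage $\lambda Q$, then $\lambda\ge(k-3)/6$. This remains true if relay stations are added anywhere in $\mathbb R^k$.*

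**Proof.** Let $n=2^k$, and define real symmetric $n\times n$ matrices

$$
\gamma_a=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(a-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_{2^{k-a}},\qquad a=1,\dots,k .
$$

They satisfy $\gamma_a\gamma_c+\gamma_c\gamma_a=2\delta_{ac}I$. For $x\in\mathbb R^k$, put $\gamma(x)=\sum_ax_a\gamma_a$. Then $\|\gamma(x)\|=|x|$, $\operatorname{tr}\gamma(x)=0$ and $\operatorname{tr}(\gamma(x)\gamma(x'))=n\,x\cdot x'$.

The equation $\partial_t\psi+\sum_a\gamma_a\partial_a\psi=0$ preserves the norm of $L_2(\mathbb R^k;\mathbb R^n)$. Each component of a solution solves the wave equation, so supports spread with speed at most one. Let $\mathcal G$ be the solution operator over one unit of time.

Choose a smooth real function $g$ supported in $[-2\sqrt k,2\sqrt k]^k$ with $\|g\|_2=1$ and $\|\nabla g\|_2\le1$. This is possible because the first Dirichlet eigenvalue of that cube is $\pi^2/16<1$. Let $\varphi_{tt}=\Delta\varphi$, $\varphi(0)=0$, $\varphi_t(0)=g$. Then

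$$
\Psi=\varphi_tI-\gamma(\nabla\varphi)
$$

is the matrix solution of the first-order equation with $\Psi(0)=gI$. In particular, $\int\Psi^\top\Psi\,dx=I$ at all times. Define

$$
m(t)=\frac1n\int\operatorname{tr}\big(\gamma(x)\Psi^\top\Psi\big)\,dx=-2\int\varphi_t\;x\cdot\nabla\varphi\,dx .
$$

Integration by parts gives $m'=k\|\varphi_t\|_2^2-(k-2)\|\nabla\varphi\|_2^2$. Energy conservation gives $\|\varphi_t\|_2^2+\|\nabla\varphi\|_2^2=1$. By the Fourier transform and $|\sin y|\le|y|$, we have $\|\nabla\varphi(t)\|_2\le t\|\nabla g\|_2\le t$. Hence $m'\ge k(1-2t^2)$, and

$$
m(0)=0,\qquad m(1)\ge k/3 . \tag{12}
$$

Both $\Psi(0)$ and $\Psi(1)$ are supported in $[-3\sqrt k,3\sqrt k]^k$. Divide this cube into $(6k)^k$ cells $\Omega_i$ of side $1/\sqrt k$, and put station $i$ at the center $x_i$ of $\Omega_i$. Every point of a cell is within $1/2$ of its center. Take as the input and output spaces of the controller at station $i$ the subspaces

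$$
\{1_{\Omega_i}\Psi(0)\xi:\xi\in\mathbb R^n\},\qquad\{1_{\Omega_i}\Psi(1)\xi:\xi\in\mathbb R^n\}
$$

of $L_2$, written in orthonormal bases. The task is $V\xi=\Psi(0)\xi$, $U\xi=\Psi(1)\xi$, for which $V^\top V=U^\top U=I$.

Let $J$ be the restriction of $\mathcal G$ to the sum of the input spaces, followed by orthogonal projection onto the sum of the output spaces. Then $\|J\|\le1$, $JV=U$, and $J_{ij}=0$ whenever $|x_i-x_j|>2$. Thus $K(s)=e^{-2s}J$ is admissible, and it satisfies (4) with $Q=2I$.

For this task,

$$
P_i=\int_{\Omega_i}\big(\Psi(0)^\top\Psi(0)-\Psi(1)^\top\Psi(1)\big)\,dx .
$$

Apply Theorem 2 and (9), with $Z=I$ and $\Phi_i=-\gamma(x_i)$. The same formula defines $\Phi_i$ at any relay station, where $P_i=0$. Replacing $\gamma(x_i)$ by $\gamma(x)$ within the cells changes the total by at most $n/2$ at each of the two times. By (12),

$$
2\lambda n\ge\sum_i\operatorname{tr}(\Phi_iP_i)\ge n\big(m(1)-m(0)-1\big)\ge n\,(k/3-1).\qquad\bullet
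$$

Let $\Pi(N)$ be the infimum of the factors $\lambda$ such that, for all delays on $N$ stations satisfying Assumption 1 and all tasks of any dimensions, attainability of $Q$ by an admissible controller implies attainability of $\lambda Q$ by a modular one.

**Corollary 2.** *As $N\to\infty$,*

$$
\Big(\frac16-o(1)\Big)\frac{\log N}{\log\log N}\ \le\ \Pi(N)\ \le\ C\log N .
$$

**Proof.** The upper bound is Theorem 3. For the lower bound, use Theorem 4 with the largest $k$ such that $(6k)^k\le N$, and add relay stations. $\bullet$

## VII. Example

Consider mechanical ports with forces $f_i$ and velocities $w_i$, signed so that $f_iw_i$ is the power entering the controller. The scattering variables are $v_i=(f_i+w_i)/2$ and $u_i=(f_i-w_i)/2$. The task is a rigid massless joint, that is, $w_i=w$ for all $i$ and $\sum_if_i=0$. Identifying matrices with quadratic forms, we have $P_i=f_iw$.

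A link of impedance $b$ that transmits a force $g$ carries the powers $(g\pm bw)^2/(4b)$ in its two directions. Their difference is $gw$, and their sum is $\frac12(bw^2+g^2/b)$.

For two stations at delay $T$, write $Q=\frac12(\mu w^2+cf_1^2)$, where $\mu>0$ is the apparent inertia and $c>0$ the apparent compliance. Conditions (8) reduce to $Q\succeq\pm TP_1$, which means $\mu c\ge T^2$. By Corollary 1, the classical values $\mu=bT$, $c=T/b$ of the wave-variable link [5] cannot be improved by any admissible controller.

Now take three stations at mutual delay $T$, and write $Q=\frac12\big(\mu w^2+c\sum_if_i^2\big)$. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with zero sum. Use the coordinates $\xi=(w,f)$, where $f_i=e_i^\top f$. Then

$$
P_i=\frac12\begin{bmatrix}0&e_i^\top\\ e_i&0\end{bmatrix},\qquad
Q=\frac12\begin{bmatrix}\mu&0\\0&\frac32cI_2\end{bmatrix}.
$$

With $Z=\operatorname{diag}(t,t^{-1}I_2)$, the minimum of $\operatorname{tr}(ZQ)$ over $t>0$ is $\sqrt{3\mu c}$.

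*Modular controllers.* Since $|e_i-e_j|=\sqrt3$, the choice $\Phi_i=(2T/\sqrt3)P_i$ is allowed in (9). It gives

$$
\mu c\ge T^2 .
$$

Equality is attained by three links that transmit the forces $(f_i-f_j)/3$, for which $\mu=3bT$ and $c=T/(3b)$.

*All admissible controllers.* The stations embed isometrically in a star with three arms of length $T/2$. By Corollary 1, we may apply (9) on this star, with $\Phi=0$ at the center and $\Phi_i=TP_i$. This gives

$$
\mu c\ge\tfrac34T^2 .
$$

Equality is attained by three links that meet at the center, for which $\mu=3bT/2$ and $c=T/(2b)$. No equipment is needed at the center, since each station computes its own output of this network from the broadcast signals. Thus, already for three mechanical ports, the best admissible controller has an inertia–compliance product exactly one quarter below that of the best pairwise design.

## VIII. Conclusions

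For passive LTI interconnection controllers and known, constant, symmetric delays, pairwise design reproduces all strictly passive controllers exactly when the delays form a tree on the stations. In terms of apparent storage, the best pairwise design is a scattering network obtained from the inequality (8). It is optimal on trees and loses at most a logarithmic factor in general, and this order is sharp up to a factor $\log\log N$.

For delays that do not form a tree, the quantitative comparison concerns only the low-frequency criterion (4), and the constant in Theorem 3 has not been optimized. The exact order of $\Pi(N)$ remains open, as does the question of whether the loss is bounded for stations in the plane. Nonlinear and time-varying controllers are not covered.

## Appendix: Proofs

### A. Proof of Lemma 1

Fix $s\in\mathbb C_+$. Consider a module $L$ between stations $i$ and $j$, and put $\theta=e^{-sd_{ij}}$ and $\kappa=|\theta|^2$. Let $q_i$ be the squared norm of its input at station $i$ minus that of its output there, and define $q_j$ in the same way.

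The function $\operatorname{diag}(I,\theta I)\,L\,\operatorname{diag}(I,\theta^{-1}I)$ lies in $H^\infty$ and is contractive on the axis, hence also in $\mathbb C_+$. This fact and its counterpart with the stations exchanged give

$$
q_i+\kappa q_j\ge0,\qquad q_j+\kappa q_i\ge0 . \tag{13}
$$

A one-station module has $q_i\ge0$. Internal connections cancel, so the sum of $q_i$ over all modules at station $i$ equals $|v_i|^2-|u_i|^2$.

Let $c_i>0$ be weights with $c_i/c_j\le e^{2d_{ij}\operatorname{Re}s}$ for all $i,j$. By (13), $c_iq_i+c_jq_j\ge0$ for each two-station module, so $\sum_ic_i(|v_i|^2-|u_i|^2)\ge0$. Taking $c_i=1$ proves passivity. Taking $c_i=e^{2d_{il}\operatorname{Re}s}$ and an input supported at station $l$ gives $\|K_{il}(s)\|\le e^{-d_{il}\operatorname{Re}s}$. Thus $K$ is admissible.

Now let $s=\sigma$ be real. All internal signals are linear in $v$, so the $q_i$ are quadratic forms in $v$. Define $F_{ij}$ by summing the nonnegative forms $(q_i+\kappa q_j)/(1-\kappa^2)$ over all modules between $i$ and $j$. Then $F_{ij}-\kappa F_{ji}$ is the matrix of the sum of the corresponding $q_i$, which proves (5). By (6), the $F_{ij}$ are bounded for fixed $\sigma$, uniformly over modular controllers. Hence (5) passes to pointwise limits. $\bullet$

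### B. Proof of Lemma 3

Order the indices so that $\lambda_\alpha$ is nondecreasing. Put $r_\alpha=\lambda_\alpha w_\alpha/b$, so that $\sum_\alpha r_\alpha\le1$. Let $t_\alpha$ be independent and uniform on $(0,2e)$, and set $h_\alpha(x)=\log(r_\alpha(x)/t_\alpha)$. This function is $\lambda_\alpha$-Lipschitz, and

$$
\Pr\{h_\alpha(x)>y\}=\frac{r_\alpha(x)e^{-y}}{2e}\qquad(y\ge-1).
$$

Write $[y]=\min\{1,\max\{0,y\}\}$, and define

$$
A_\alpha=[h_\alpha],\qquad G_\alpha=\min_{\alpha'<\alpha}[-h_{\alpha'}],\qquad z_\alpha=\mathbb EG_\alpha ,
$$

where an empty minimum equals one. All three functions take values in $[0,1]$. By the ordering, all three are $\lambda_\alpha$-Lipschitz.

Integrating the tail probability over $y\in[0,1]$ gives $\mathbb EA_\alpha=c_0r_\alpha$, where $c_0=(1-e^{-1})/(2e)$. Also, $G_\alpha(x)=1$ unless $h_{\alpha'}(x)>-1$ for some $\alpha'<\alpha$. That event has probability at most $\sum_{\alpha'}r_{\alpha'}(x)/2\le1/2$, so $z_\alpha\ge1/2$. Put

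$$
f_\alpha=\frac{b}{c_0\lambda_\alpha}\cdot\frac{A_\alpha G_\alpha}{z_\alpha}.
$$

Since $A_\alpha$ and $G_\alpha$ are independent, $\mathbb Ef_\alpha=w_\alpha$. If $\alpha'<\alpha$ and $f_{\alpha'}(x)>0$, then $h_{\alpha'}(x)>0$, so $G_\alpha(x)=0$. The supports are therefore disjoint.

Finally, $A_\alpha G_\alpha$ is $2\lambda_\alpha$-Lipschitz and at most one, while $1/z_\alpha$ is $4\lambda_\alpha$-Lipschitz and at most two. Their product is $8\lambda_\alpha$-Lipschitz. Thus $f_\alpha$ has Lipschitz constant at most $8b/c_0<70b$. $\bullet$

## References

[1] I. G. Polushin, "Interconnections of dissipative networks through a dynamic scattering controller," arXiv:2609.21934, 2026.

[2] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[3] M. Arcak, C. Meissen, and A. Packard, *Networks of Dissipative Systems*. Springer, 2016.

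[4] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[5] G. Niemeyer and J.-J. E. Slotine, "Telemanipulation with time delays," *Int. J. Robot. Res.*, vol. 23, 2004.

[6] A. A. Usova, I. G. Polushin, and R. V. Patel, "Scattering-based stabilization of non-planar conic systems," *Automatica*, vol. 93, 2018.

[7] D. A. Lawrence, "Stability and transparency in bilateral teleoperation," *IEEE Trans. Robot. Autom.*, vol. 9, 1993.

[8] A. Jokić and I. Nakić, "On structured Lyapunov functions and dissipativity in interconnected LTI systems," arXiv:1905.05854, 2019.

[9] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148, 2017.

[10] A. Ponomarev, "Compositional small-gain and small-phase stability analysis," arXiv:2606.14745, 2026.

[11] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

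[12] D. Z. Arov and H. Dym, *J-Contractive Matrix Valued Functions and Related Topics*. Cambridge University Press, 2008.

[13] A. M. Bruckstein and T. Kailath, "Inverse scattering for discrete transmission-line models," *SIAM Review*, vol. 29, 1987.

[14] S. Avdonin and P. Kurasov, "Inverse problems for quantum trees," *Inverse Probl. Imaging*, vol. 2, 2008.

[15] Y. Chen, T. T. Georgiou, L. Ning, and A. Tannenbaum, "Matricial Wasserstein-1 distance," *IEEE Control Syst. Lett.*, vol. 1, 2017.

[16] J. Agler, J. E. McCarthy, and N. J. Young, "A Carathéodory theorem for the bidisk via Hilbert space methods," *Math. Ann.*, vol. 352, 2012.

[17] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[18] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, vol. 160, 2005.

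[19] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. ACM SPAA*, 2013.

[20] K. R. Davidson, A. Dor-On, O. M. Shalit, and B. Solel, "Dilations, inclusions of matrix convex sets, and completely positive maps," *Int. Math. Res. Not.*, 2017.

[21] F. T. Smith, "Lifetime matrix in collision theory," *Phys. Rev.*, vol. 118, 1960.
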